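# A Telescoping Proof for the Throughput of Distributed Machine Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In many distributed learning algorithms, a node starts an iteration only when its predecessors in a network have completed the previous one. Neglia, Calbi, Towsley and Vardoyan proved that, for stationary, ergodic and integrable computation times, all nodes advance at the same deterministic long-run rate. We prove this theorem, under the same assumptions, by summing one double inequality and applying the law of large numbers for stationary sequences. Neither queueing theory nor the subadditive ergodic theorem is needed. The proof also determines the expected duration of any number of iterations, with an error that depends on the network diameter but does not grow with the number of iterations.**

## I. Introduction

Distributed gradient methods alternate local computations with exchanges of parameters along the edges of a *dependency graph*. When computation times are random, a slow node delays its successors, which in turn delay theirs. Does the system nevertheless settle to a well-defined throughput? How does this throughput depend on the graph?

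Neglia, Calbi, Towsley and Vardoyan [1] study these questions in order to select a topology. Their main exact result, [1, Prop. III.2], states that the average duration $\theta$ of an iteration exists almost surely, is deterministic, and is the same at every node. They prove it by representing the system as a fork-join queueing network with blocking, excluding deadlock, and invoking a limit theorem from [2]. The simplest alternative we know goes back to Cohen [3] and relies on Kingman's subadditive ergodic theorem [4]. In both proofs, the cited theorem is what deals with the propagation of delays.

Our proof deals with it directly. Let $D$ be the diameter of the graph. Take $\ell$ consecutive iterations and replay them with all nodes starting together. The replay lasts at least as long as those $\ell$ iterations did in the real execution, and at most as long as those iterations together with the preceding $D-1$. When we sum over all positions of the window, both bounds telescope. Their ratio is asymptotically $\ell/(\ell+D-1)$, which is close to one for large $\ell$.

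Sect. II introduces the model. Sect. III proves the theorem. It also recovers the other exact results of [1, Sect. III-B], except for one upper bound, which we show to be false as printed and replace. Sect. IV draws two consequences for the choice of the graph, and Sect. V compares the proof with earlier ones.

## II. Notation and Background

The dependency graph $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected directed graph without loops, with $n\ge 2$ nodes and diameter $D$. Let
$$\bar N_i=\{i\}\cup\{j:(j,i)\in\mathcal E\}$$
consist of node $i$ and its predecessors. The $k$-th computation of node $i$ takes a finite time $\tau_i(k)\ge0$, and we write $\boldsymbol\tau(k)=(\tau_1(k),\dots,\tau_n(k))$.

Node $i$ starts iteration $k\geq 1$ once all nodes in $\bar N_i$ have completed iteration $k-1$. Its starting times $S_i(k)$ and completion times $T_i(k)$ are therefore given by $T_i(0)=0$ and
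$$S_i(k)=\max_{j\in\bar N_i}T_j(k-1),\qquad T_i(k)=S_i(k)+\tau_i(k).\tag{1}$$
The state $s_i(t)$ used in [1] is the number of starts plus the number of completions at node $i$ during $[0,t]$. Thus $\lfloor s_i(t)/2\rfloor$ counts the completed iterations.

The whole network completes iteration $k$ at time
$$U(k)=\max_i T_i(k).$$
We set $U(k)=0$ for $k<0$, so that $U$ is non-negative and non-decreasing on the integers. Let $\mu_\ell=\mathbb E[U(\ell)]$. This is finite when computation times are integrable, because $U(\ell)\le\sum_{k=1}^{\ell}\sum_i\tau_i(k)$.

The only external result we use is the law of large numbers in Birkhoff's form [5]: if $(\boldsymbol\tau(k))_{k\ge1}$ is stationary and ergodic, $f$ is measurable, and $W(k)=f(\boldsymbol\tau(k+1),\dots,\boldsymbol\tau(k+\ell))$ is integrable, then
$$\lim_{K\to\infty}\frac1K\sum_{k=0}^{K-1}W(k)=\mathbb E[W(0)]\quad\text{almost surely.}\tag{2}$$
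For i.i.d. computation times, (2) is the classical strong law, applied to each residue class of $k$ modulo $\ell$.

## III. Convergence speed: the duration of an iteration

### A. Clique

In a clique, (1) gives $U(K)=\sum_{k=1}^K\max_i\tau_i(k)$, and (2) yields $\theta=\mathbb E[\max_i\tau_i(1)]$. Conversely, if all nodes share the same sequence of computation times, the existence of $\theta$ is the law of large numbers for that sequence. Every proof must therefore use or reprove that law. We now show that an arbitrary topology requires no further limit theorem.

### B. General graphs: exact analysis

We first observe that no node can run far ahead of the others.

**Proposition III.1.** *For every node $i$ and every $k\ge0$,*
$$U(k-D+1)\le S_i(k+1)\le U(k).\tag{3}$$

*Proof.* The upper bound is immediate from (1). For the lower bound we may assume that $h=k-D+1$ is positive. Given a node $j$, pad a shortest path from $j$ to $i$ with repetitions of $i$. This gives nodes $j=i_0,i_1,\dots,i_D=i$ with $i_{r-1}\in\bar N_{i_r}$. By (1),
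$$T_{i_{r-1}}(h+r-1)\le S_{i_r}(h+r)\le T_{i_r}(h+r),\qquad r=1,\dots,D.$$
Hence $T_j(h)\le S_i(h+D)=S_i(k+1)$ for every $j$. □

The main result follows. Its first assertion is [1, Prop. III.2], and the second is a by-product of the proof.

**Proposition III.2.** *Let $(\boldsymbol\tau(k))_{k\ge1}$ be stationary and ergodic, with integrable components. There is a finite constant $\theta$ such that, almost surely, for every node $i$,*
$$\lim_{k\to\infty}\frac{T_i(k)}{k}=\lim_{t\to\infty}\frac{t}{\lfloor s_i(t)/2\rfloor}=\theta.\tag{4}$$
*Moreover, for every $\ell\ge1$,*
$$\ell\,\theta\le\mu_\ell\le(\ell+D-1)\,\theta.\tag{5}$$

*Proof.* Fix $\ell\ge1$. Let $W(k)$ be the value of $U(\ell)$ when $\boldsymbol\tau(1),\dots,\boldsymbol\tau(\ell)$ are replaced by $\boldsymbol\tau(k+1),\dots,\boldsymbol\tau(k+\ell)$. If all nodes started iteration $k+1$ at the same time $c$, the network would complete iteration $k+\ell$ at time $c+W(k)$. By (1), this completion time is a non-decreasing function of the starting times $S_i(k+1)$. By (3), the real starting times lie between $U(k-D+1)$ and $U(k)$. Comparing with these two values of $c$ gives
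$$U(k+\ell)-U(k)\;\le\;W(k)\;\le\;U(k+\ell)-U(k-D+1).\tag{6}$$

Sum (6) over $k=0,\dots,K-1$. The left side telescopes to $\sum_{r=0}^{\ell-1}[U(K+r)-U(r)]$, and the right side to $\sum_{r=1-D}^{\ell-1}[U(K+r)-U(r)]$. As $U$ is non-negative and non-decreasing,
$$\ell\,[U(K)-U(\ell)]\;\le\;\sum_{k=0}^{K-1}W(k)\;\le\;(\ell+D-1)\,U(K+\ell).$$
Let $\underline u$ and $\overline u$ be the lower and upper limits of $U(K)/K$. Dividing by $K$ and using (2), we obtain, almost surely and simultaneously for all $\ell$,
$$\ell\,\overline u\;\le\;\mu_\ell\;\le\;(\ell+D-1)\,\underline u.\tag{7}$$
In particular $\underline u\le\overline u\le\mu_1<\infty$. Dividing (7) by $\ell$ and letting $\ell\to\infty$ gives
$$\overline u\le\liminf_{\ell}\frac{\mu_\ell}{\ell}\le\limsup_{\ell}\frac{\mu_\ell}{\ell}\le\underline u .$$
So $U(K)/K$ converges almost surely to the constant $\theta=\lim_\ell\mu_\ell/\ell$, and (7) becomes (5).

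By (3), $U(k-D)\le T_i(k)\le U(k)$, so $T_i(k)/k\to\theta$ as well. If $\theta>0$, then $k=\lfloor s_i(t)/2\rfloor$ is finite, tends to infinity with $t$, and satisfies $T_i(k)\le t<T_i(k+1)$. Dividing by $k$ gives the second limit in (4). If $\theta=0$, then $\mu_1=0$ by (5). Almost surely all computation times then vanish, and the ratio is $t/\infty=0$. □

Inequality (3) also gives the bound $|s_i(t)-s_j(t)|\le2D-1$ on finite states, which is stated without proof in [1, Prop. III.1]. It suffices to consider $s_i(t)\in\{2(k+D)-1,\,2(k+D)\}$ with $k\ge0$. Then $t\ge S_i(k+D)\ge U(k)\ge S_j(k+1)$, so $s_j(t)\ge2k+1\ge s_i(t)-(2D-1)$.

### C. Regular graphs: explicit bounds

For completeness we treat the bounds of [1, Prop. III.3]. Suppose that every node has in-degree $d$ and that the $\tau_i(k)$ are independent copies of a variable $\tau$ with mean one. Let $M(z)=\mathbb E[e^{z\tau}]$, and let $m_r$ be the expected maximum of $r$ independent copies of $\tau$. The two bounds below that involve $d$ are obtained by standard arguments (see Sect. V).

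**Proposition III.3.** *We have*
$$\max\left(m_{d+1},\frac{m_n}{D}\right)\le\theta\le m_n,\tag{8}$$
*and, for every $z>0$ with $M(z)<\infty$,*
$$\theta\le\frac{\ln\big((d+1)M(z)\big)}{z}.\tag{9}$$

*Proof.* Since $\mu_1=m_n$, the case $\ell=1$ of (5) gives $m_n/D\le\theta\le m_n$.

Next, fix $\ell$ and a node $i_{\ell+1}$. For $k=\ell,\dots,1$, let $i_k$ be the node $j\in\bar N_{i_{k+1}}$ with the largest $\tau_j(k)$, breaking ties by index. By (1), $U(\ell)\ge\sum_{k=1}^\ell\tau_{i_k}(k)$. Node $i_{k+1}$ is determined by $\boldsymbol\tau(k+1),\dots,\boldsymbol\tau(\ell)$, so it is independent of $\boldsymbol\tau(k)$. Each term therefore has mean $m_{d+1}$, and $\theta=\lim_\ell\mu_\ell/\ell\ge m_{d+1}$.

Finally, bound the maximum in (1) by a sum after exponentiating. By independence,
$$\mathbb E\big[e^{zT_i(k)}\big]\le M(z)\sum_{j\in\bar N_i}\mathbb E\big[e^{zT_j(k-1)}\big].$$
Jensen's inequality and induction give
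$$e^{z\mu_\ell}\le\sum_i\mathbb E\big[e^{zT_i(\ell)}\big]\le n\big((d+1)M(z)\big)^\ell.$$
Take logarithms, divide by $z\ell$, and let $\ell\to\infty$. □

From (8) we get $1\le\theta\le\tau_{\max}$ when $\tau\le\tau_{\max}$. This improves the bound $1\le\theta\le4\tau_{\max}$ in [1, Eq. (12)]. We also get the lower bound $\max(1,m_d/D)\le\theta$ in [1, Eq. (13)].

The upper bound printed in [1, Eq. (13)] is
$$\theta\le\frac2z\left(\frac{2\ln(4dM(z))}{D}+\ln M(z)+\ln2\right).\tag{10}$$
Since $d+1\le4d$ and $M(z)\ge1$, inequality (9) implies (10) with $D$ replaced by $\min(D,4)$. Some correction is necessary, as the following example shows.

Take the directed ring with $n=100001$ in which each node is linked to the next $d=1000$ nodes, so that $D=100$. Let $\tau$ be exponential and $z=1/2$, so that $M(z)=2$. The right side of (10) equals $0.08\ln8000+8\ln2<6.3$. However, (8) gives
$$\theta\ge m_{1001}=\sum_{r=1}^{1001}\frac1r>\ln 1001>6.9.$$
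The rest of [1] does not rely on (10).

## IV. Consequences for the Dependency Graph

In [1], the time needed for $K$ iterations is evaluated as $K\theta$. Inequality (5) bounds the error of this evaluation:
$$0\le\mathbb E[U(K)]-K\theta\le(D-1)\,\theta\qquad\text{for all }K\ge1.$$
No independence or mixing assumption is required.

Topologies are then ranked in [1] by the ratio $\theta/\gamma$, where $\gamma$ is the spectral gap of the consensus matrix and $\theta$ is replaced by an approximation. The qualitative outcome does not depend on that approximation. For exponential computation times with mean one, the clique has $\gamma=1$ and $\theta/\gamma=m_n>\ln n$. For an expander family with fixed degree $d$ and $\gamma\ge\gamma_0>0$, inequality (9) with $z=1/2$ gives $\theta/\gamma\le2\ln(2d+2)/\gamma_0$. The expanders therefore have the smaller ratio for all large $n$. As in [1], this compares convergence guarantees, because $1/\gamma$ enters through an upper bound on the number of iterations.

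## V. Related work and Discussion

The model and assertion (4) are due to [1]. Their proof uses the deadlock criterion and the limit theorem of Dallery, Liu and Towsley [2], and their bounds are derived from Zeng, Chaintreau, Towsley and Xia [6].

The closest earlier proof comes from max-plus algebra, in which (1) is a linear recursion. Cohen [3] obtained the growth rate of such recursions from Kingman's theorem [4]; see also [7, Thm. 6.1] and [8, Sect. 2.1]. That deduction is short, but Kingman's theorem then carries the convergence argument. Steele's short proof of it [9] starts from Birkhoff's theorem, as we do. It then shows that the lower limit is shift-invariant, cuts each trajectory into blocks of random length on which this limit is nearly attained, and controls the exceptional positions where no short block of that kind begins.

None of these steps appears in Sect. III-B. The left inequality in (6) is the usual subadditivity, and it gives the classical bound $\overline u\le\mu_\ell/\ell$, the easy half of Kingman's theorem. Our contribution is to observe that the right inequality in (6) gives the other half by the same summation. It also gives the error bound in (5), which subadditivity alone does not provide. The argument uses strong connectivity and non-negative computation times. Both belong to the model of [1], but the theorems of [2]–[4] cover other systems too.

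Several ingredients have precedents. Comparing a network with a copy whose inputs all arrive together, using monotonicity and invariance under time translation, is familiar from the saturation rule of Baccelli and Foss [10]. Sliding-window sums are a known way to approximate *almost additive* sequences [11, Prop. A.5], and Cuneo [12, Remark 3.6] notes that the ergodic theorem for such sequences reduces to Birkhoff's. Almost additivity requires a uniformly bounded defect. Here the defect can be unbounded, but it is at most $U(k)-U(k-D+1)$, and so it telescopes with the rest. Raquépas [13] also studies inequalities with a gap in the time index, in greater generality and by a Steele-type construction.

We claim no novelty for the methods behind the degree bounds in Prop. III.3. Exponential-moment estimates of cycle times appear in Baccelli and Konstantopoulos [14] and in Chang and Nelson [15]. Rajsbaum and Sidi [16] bound the rate of this synchronization mechanism in terms of node degrees.

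## VI. Conclusions

On a strongly connected dependency graph, restarting all nodes together changes the duration of a window of iterations by at most the duration of the preceding $D-1$ iterations. Summing this comparison reduces the existence of the throughput to the law of large numbers, for arbitrary stationary, ergodic and integrable computation times. The same computation shows that $K$ iterations take between $K\theta$ and $(K+D-1)\theta$ time units on average.
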